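\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{The Influence of One Action Controls\\ the Geometry of Planning as Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the curvature of the state entropy on the visitation manifold of a resetting planning process by the \emph{influence} $\kappa$, the largest effect that one action can have on the future visits to a set of states. Passing from a visitation measure to its state marginal contracts every $f$-divergence by $\kappa/(1+\kappa)$, and the state entropy is $\kappa$-smooth relative to the conditional entropy. These bounds are sharp, allow state-action-dependent resets on Borel spaces, and need no concentrability coefficient. The influence is at most the expected lifetime and at most twice the mixing time, so it can stay bounded as the discount tends to one. We extend dual flatness to the same setting. We also give an explicit natural-gradient scheme that maximizes concave free energies at a last-iterate rate $O(1/n)$ with one advantage evaluation per step.
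\end{abstract}

\section{Introduction}
Exploration, imitation and active inference ask an agent to maximize a concave functional of its visitation measure. Milosevic, Kataoka, Hinrichs, Doya and Scherf~\cite{source} realize this measure as the stationary law of a process that restarts from $\mu$ at a rate $\rho(s,a)$. On finite spaces they equip the visitations with the dually flat geometry of the conditional entropy, and they plan by mirror descent in that geometry. Their convergence guarantee rests on \cite[Prop.~1]{source}: for constant $\rho\equiv1-\gamma$, the free energy $F(\nu)=\langle r,\nu\rangle+\tau H(\nu_S)$ is smooth relative to the conditional entropy with constant
\begin{equation}\label{eq:old}
\frac{\tau\gamma^2C}{(1-\gamma)^2},\qquad C=\sup_\nu\Big\|\frac{P_*\nu}{\mu}\Big\|_\infty ,
\end{equation}
where $P_*\nu$ is the law of the next state before resetting. This estimate does not cover non-constant resets and diverges as $\gamma\to1$. The coefficient $C$ can equal the number of states even for uniform $\mu$. Moreover, each mirror step is implicit and requires solving a regularized MDP.

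We remove these restrictions by comparing two visitations through a third policy, built from the signs of their difference. We obtain three results.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Sharp relative smoothness for arbitrary resets} (Theorem~\ref{thm:main}): \eqref{eq:old} can be replaced by $\tau\kappa\omega$, where $\kappa$ is the influence and $\omega\le1$ discounts the mass that all policies share. This is strictly smaller than \eqref{eq:old} whenever the latter applies with $0<\gamma<1$. On finite spaces, relative smoothness holds if and only if the process is unichain.
\item \textbf{Dual flatness on Borel spaces} (Theorem~\ref{thm:flat}): visitations are Legendre-dual to rewards modulo shaping, and every bounded statistic generates a dually flat family. The extension proposed in \cite[Conj.~1]{source} fails as stated, and this is a corrected form of it.
\item \textbf{Planning with one advantage per step} (Theorem~\ref{thm:explicit}): adding the previous softmax log-normalizer to the reward gives an explicit update with rate $O(1/n)$. For the state entropy, the resulting bound is logarithmic in the number of states and linear in the smaller of the lifetime and the mixing time.
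\end{itemize}

\paragraph{Related work.}
For constant discounting, the chain rule along trajectories bounds the KL divergence of two state occupancies by $\gamma/(1-\gamma)$ times the expected KL divergence of the policies~\cite[App.~B]{miapo}. This already removes $C$ from \eqref{eq:old} and is the closest earlier result that we know. Theorem~\ref{thm:main} contains it, and also covers general resets, no resets, and horizons much longer than the mixing time. The constant $T(T+1)/2$ for horizon $T$ appears in~\cite{aif}. In total variation, perturbation bounds for stationary laws are classical~\cite{cho,zhangross}, and a quantity similar to $\kappa$, for one cost and one policy, is used in imitation learning~\cite{dagger}.

A Markov kernel contracts every $f$-divergence at least as strongly as total variation~\cite{cohen,delmoral}. We borrow from these works the reduction to hockey-stick divergences. Their theorem gives only the coefficient $1$ for marginalization, so the contraction here has to come from the flow constraint.

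The convex duality and Hessian geometry of the conditional entropy on finite MDPs are developed in~\cite{neu,muller}. Our exponential families are the stationary form of maximum causal entropy~\cite{ziebart} and the controlled form of exponential families of Markov chains~\cite{nagaoka}. Smoothness of the discounted soft Bellman solution on general state spaces is studied in~\cite{laan}.

Concave utilities have been optimized through repeated calls to a planner or soft planner~\cite{hazan,moreno,kubo,aif,source}, and through policy gradients whose rates depend on state coverage~\cite{zhang}. For linear discounted rewards, the natural policy gradient~\cite{kakade} needs no coverage~\cite{agarwal}. Using a reward bonus to transfer an error term from the comparator's visitation to the learner's is the idea behind the dilated bonuses of~\cite{luo}, and our correction plays the same role.

\section{Resetting processes and the influence of an action}\label{sec:setup}
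Let $\cS,\cA$ be standard Borel spaces. A transition model $P$, a restart law $\mu$ and a measurable reset probability $\rho:\cS\times\cA\to[0,1]$ define the kernel $P_\rho=(1-\rho)P+\rho\mu$. We allow $\rho\equiv0$. A policy is a Markov kernel $\pi$ from $\cS$ to $\cA$. Let $\cB$ be the Banach space of bounded measurable functions on $\cS\times\cA$, let $\cB_S$ be its subspace of state functions, and put $\osc f=\sup f-\inf f$. We write
\[
\sP V(s,a)=\int V(s')P_\rho(ds'\mid s,a),\qquad \pi f(s)=\int f(s,a)\pi(da\mid s),\qquad \sP^\pi=\pi\sP .
\]
The set $\cV$ of \emph{visitation measures} consists of the probability measures $\nu$ on $\cS\times\cA$ whose state marginal satisfies $\nu_S=\nu P_\rho$. Unless stated otherwise we assume the following.

\begin{assumption}\label{ass}
There is $B\ge1$ such that, for every policy $\pi$, the chain $\sP^\pi$ has an invariant law $\nu^\pi_S$, and for each $f\in\cB_S$ the equation $V-\sP^\pi V=f-\langle f,\nu^\pi_S\rangle$ has a solution $V\in\cB_S$ with $\osc V\le B\osc f$.
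\end{assumption}

Summing the equation along the chain shows that the Ces\`aro averages of $(\sP^\pi)^tf$ converge uniformly to $\langle f,\nu_S^\pi\rangle$. Hence the invariant law is unique and bounded $\sP^\pi$-harmonic functions are constant. By disintegration, $\cV$ is the set of measures $\nu^\pi=\nu^\pi_S\otimes\pi$. The canonical divergence, denoted $D_\varphi$ in~\cite{source}, is
\[
D(\pi\|\pi')=\int\KL\big(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big)\,\nu^\pi_S(ds).
\]
The chain rule reads $\KL(\nu^\pi\|\nu^{\pi'})=\KL(\nu_S^\pi\|\nu_S^{\pi'})+D(\pi\|\pi')$.

\paragraph{Advantages.} For $f\in\cB$, solve the Poisson equation for $\pi f$ and set $A_\pi[f]=f-\langle f,\nu^\pi\rangle+\sP V-V$. Then
\begin{equation}\label{eq:adv}
\pi A_\pi[f]=0,\qquad \langle A_\pi[f],\nu\rangle=\langle f,\nu-\nu^\pi\rangle\quad(\nu\in\cV),\qquad \|A_\pi[f]\|_\infty\le(1+B)\osc f .
\end{equation}
The kernel of the linear map $A_\pi$ is the space of \emph{shaping functions}
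\[
\cN=\{c+V-\sP V:\ c\in\mathbb R,\ V\in\cB_S\},
\]
which is therefore closed. A shaping function has the same mean under all visitations.

\paragraph{Influence.} Our central quantity is
\begin{equation}\label{eq:kappa}
\kappa=\sup_\pi\ \sup_{f\in\cB_S,\ 0\le f\le1}\ \sup_{s,a,a'}\ \big(A_\pi[f](s,a)-A_\pi[f](s,a')\big).
\end{equation}
For $f=\mathbf 1_E$, the difference counts the extra expected visits to $E$ caused by playing $a$ in place of $a'$ once. We also fix a \emph{floor}, that is, a measure $\mu_0$ and a number $\omega\in(0,1]$ with
\begin{equation}\label{eq:floor}
0\le\nu_S-\mu_0\le\omega\,\nu_S\qquad\text{for all }\nu\in\cV .
\end{equation}
The choice $\mu_0=0$, $\omega=1$ is always valid.

\begin{proposition}[Size of the influence]\label{prop:size}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose the expected number of steps up to and including the first reset is at most $\ell$, from every $(s,a)$ and under every policy. Then Assumption~\ref{ass} holds with $B=\ell$, and $\kappa\le\ell-1$.
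\item Suppose that, under every policy, the laws after $t_{\rm mix}$ steps from any two states are within total variation $1/2$. Then Assumption~\ref{ass} holds with $B=2t_{\rm mix}$. For constant $\rho$ it suffices that the chain without resets has this property.
\item On finite spaces, Assumption~\ref{ass} holds if the process is \emph{unichain}, meaning that every policy has a single recurrent class.
\item Under Assumption~\ref{ass}, $\kappa\le B\sup_{s,a,a'}\TV\big(P_\rho(\cdot\mid s,a),P_\rho(\cdot\mid s,a')\big)\le B$.
\end{enumerate}
\end{proposition}
The proof uses standard arguments and is given in Appendix~\ref{app:size}.

\section{Geometry of the visitation manifold}\label{sec:geometry}

\paragraph{State marginals contract.} On finite spaces, the Hessian of the negative conditional entropy at a strictly positive $\nu\in\cV$ is the Kakade metric $g_\nu(u,u)=\sum u^2/\nu-\sum u_S^2/\nu_S$. The Hessian of $-H(\nu_S)$ is the subtracted term. Relative smoothness thus asks that a fixed fraction of the Fisher information be lost when the action is forgotten. Our main result, proved in Appendix~\ref{app:main}, shows this for all $f$-divergences at once.

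\begin{theorem}[Relative smoothness]\label{thm:main}
Let $\pi,\pi'$ be policies with visitations $\nu,\nu'$, and let $I$ be any $f$-divergence. Then
\begin{equation}\label{eq:main}
\KL(\nu_S\|\nu'_S)\le\kappa\omega\,D(\pi\|\pi'),\qquad
I(\nu_S\|\nu'_S)\le\frac{\kappa}{1+\kappa}\,I(\nu\|\nu').
\end{equation}
On finite spaces, $F=\langle r,\nu\rangle+\tau H(\nu_S)$ with $\tau>0$ therefore satisfies $-\nabla^2F(\nu)\preceq L_F\,g_\nu$ on the tangent space at each strictly positive $\nu\in\cV$, with
\begin{equation}
\boxed{\,L_F=\tau\kappa\omega\,}.
\end{equation}
\end{theorem}

\paragraph{Comparison with earlier constants.} In the setting of \eqref{eq:old} we have $\ell=1/(1-\gamma)$ and $(1-\gamma)\mu\le\nu_S\le(1-\gamma+\gamma C)\mu$. So $\mu_0=(1-\gamma)\mu$ is a floor with $\omega=\gamma C/(1-\gamma+\gamma C)$, and for $0<\gamma<1$
\[
\kappa\omega\le\frac{\gamma^2C}{(1-\gamma)(1-\gamma+\gamma C)}
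<\min\Big\{\frac{\gamma^2C}{(1-\gamma)^2},\ \frac{\gamma}{1-\gamma}\Big\}.
\]
If the model $P$ mixes as in Proposition~\ref{prop:size}(b), then $\kappa\omega\le2t_{\rm mix}$ for every $\gamma$, whereas both earlier constants diverge as $\gamma\to1$. For general resets we get $L_F\le\tau(\ell-1)$, even if $\rho$ vanishes on most of the space.

\begin{proposition}[Sharpness]\label{prop:sharp}
Consider finite processes for which $\cV$ contains a strictly positive measure.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $\kappa>0$ there is a three-state process of influence $\kappa=\ell-1$ whose best relative smoothness constant is exactly $\tau\kappa$.
\item On every unichain process with $\kappa>0$, the coefficient $\kappa/(1+\kappa)$ in \eqref{eq:main} is the best possible for total variation.
\item Without Assumption~\ref{ass}, $F$ is relatively smooth with some finite constant if and only if the process is unichain.
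\end{enumerate}
\end{proposition}

\paragraph{Dual coordinates on Borel spaces.} Fix a reference policy $\pi_{\rm ref}$ and put $\varphi(\nu^\pi)=D(\pi\|\pi_{\rm ref})$, which depends only on $\nu^\pi$. Call $\theta\in\cB$ \emph{normalized} if $\pi_{\rm ref}(e^\theta)=1$. Let $\Pi_+$ be the set of policies $e^\theta\pi_{\rm ref}$ with $\theta$ normalized, and let $\cV_+$ be the set of their visitations. The next result is proved in Appendix~\ref{app:flat}.

\begin{theorem}[Dual flatness]\label{thm:flat}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $r\in\cB$, the class $r+\cN$ contains exactly one normalized function
\[
\theta[r]=r-\psi(r)+\sP V-V,\qquad \psi(r)\in\mathbb R,\quad V\in\cB_S .
\]
Write $\pi[r]$ and $\nu[r]$ for its policy and visitation. For every policy $\pi$,
\begin{equation}\label{eq:fenchel}
\varphi(\nu^\pi)+\psi(r)-\langle r,\nu^\pi\rangle=D(\pi\|\pi[r]).
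\end{equation}
In particular, $\nu[r]$ is the unique maximizer of $\langle r,\nu\rangle-\varphi(\nu)$ on $\cV$.
\item The maps $\theta[\cdot]$ and $\psi$ are smooth on $\cB$, with
\[
d\theta_r(f)=A_{\pi[r]}[f],\qquad d\psi_r(f)=\langle f,\nu[r]\rangle,\qquad
d^2\psi_r(f,f)=\big\langle A_{\pi[r]}[f]^2,\nu[r]\big\rangle .
\]
\item Let $T\in\cB^d$ be \emph{minimal}, in the sense that no $v\cdot T$ with $v\ne0$ has constant mean on $\cV_+$. Then $\{\nu[w\cdot T]:w\in\mathbb R^d\}$ is a $d$-dimensional dually flat manifold. Its dual affine charts are $w$ and $\eta=\langle T,\nu[w\cdot T]\rangle$, its metric is the Kakade metric, and its canonical divergence is $D$.
\end{enumerate}
\end{theorem}
By (a), redundant components of a non-minimal $T$ can be dropped without changing the family of visitations.

\paragraph{Log-linear policies.} The natural parameter in Theorem~\ref{thm:flat} weights the \emph{reward}. Conjecture~1 of~\cite{source} instead asserts that the logits of $\pi_w\propto\exp(w\cdot T)$ and the means $\langle T,\nu^{\pi_w}\rangle$ are dual charts. To see that this fails, take $\cS=\cA=\{0,1\}$, $P(\cdot\mid s,a)=\delta_a$, $\rho\equiv1/2$ and $\mu$ uniform. With $p_s=\pi(1\mid s)$, the flow equation gives
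\[
\nu_S(1)=\frac{1+2p_0}{4+2p_0-2p_1}.
\]
For $T=a-2s$ we have $p_0=p_1$ and $\langle T,\nu^{\pi_w}\rangle=-1/2$ for all $w$, so the mean is not a chart. For the tabular statistic $T=(a\mathbf 1_{s=0},a\mathbf 1_{s=1})$, the Kakade metric is $G=\operatorname{diag}\big(\nu_S(s)p_s(1-p_s)\big)$. Here $\partial_{w_1}G_{00}<0=\partial_{w_0}G_{01}$, so $G$ is not a Hessian in the logits. Log-policies must therefore be taken modulo $\cN$ rather than modulo state functions.

The log-linear class is nevertheless dually flat when $\sP V\in\operatorname{span}(1,T)$ for all $V\in\cB_S$, as in linear MDPs with constant $\rho$. In that case $\theta[w\cdot T]$ is a linear combination of the $T_i$ plus a state function. Conversely, a normalized function $v\cdot T-V$ is congruent modulo $\cN$ to $v\cdot T-\sP V$, hence to some $w\cdot T$. So the class is the family of Theorem~\ref{thm:flat}(c), parametrized differently.

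\section{Variational planning with one advantage per step}\label{sec:planning}
Call $F:\cV\to\mathbb R$ \emph{concave and $L$-smooth} if there are functions $\nabla F(\nu)\in\cB$, for $\nu\in\cV_+$, such that
\begin{equation}\label{eq:smooth}
-L\,D(\pi'\|\pi)\le F(\nu^{\pi'})-F(\nu^\pi)-\langle\nabla F(\nu^\pi),\nu^{\pi'}-\nu^\pi\rangle\le0
\end{equation}
for all $\pi\in\Pi_+$ and all policies $\pi'$. For the entropic free energy on finite spaces with $\nu^{\pi_{\rm ref}}>0$, the middle term is $-\tau\KL(\nu_S^{\pi'}\|\nu_S^\pi)$, so $L=\tau\kappa\omega$. A concave $F$ that is $M$-smooth in the $L^1$ norm has $L=M(1+\kappa)$, by Pinsker's inequality and Theorem~\ref{thm:main}.

Below, $\pi_0\in\Pi_+$, $\nu_k=\nu^{\pi_k}$ and $r_k=\nabla F(\nu_k)$. The proofs are in Appendix~\ref{app:planning}.

\subsection{The implicit step}
The mirror step of~\cite{source} maximizes $\alpha\langle r_k,\nu^\pi\rangle-D(\pi\|\pi_k)$. By Theorem~\ref{thm:flat} it is solved on Borel spaces by $\theta_{k+1}=\theta[\theta_k+\alpha r_k]$, where $\pi_k=e^{\theta_k}\pi_{\rm ref}$. The argument of~\cite{lu} then applies with the new constant.

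\begin{corollary}\label{cor:implicit}
Under \eqref{eq:smooth} and $\alpha L\le1$, the implicit iterates satisfy $F(\nu^\pi)-F(\nu_n)\le D(\pi\|\pi_0)/(\alpha n)$ for every policy $\pi$. For the entropic free energy, with $\pi_0$ uniform and $1/\alpha=\tau\kappa\omega>0$, the gap is at most $\tau\kappa\omega\log|\cA|/n$.
\end{corollary}

\subsection{The explicit step}
An exponentiated-advantage update avoids the soft Bellman equation, but it subtracts a state-dependent log-normalizer. This is generally not a shaping function, so it displaces the exponential coordinate. We return it as a reward in the next step. Starting from $z_0=0$, set
\begin{equation}\label{eq:explicit}
h_k=A_{\pi_k}[\alpha r_k+z_k],\qquad z_{k+1}=\log\pi_k(e^{h_k}),\qquad \pi_{k+1}=e^{h_k-z_{k+1}}\pi_k .
\end{equation}
Given the gradient $r_k$, a step costs one linear Poisson equation under the current policy.

\begin{theorem}[Explicit planning]\label{thm:explicit}
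Suppose \eqref{eq:smooth} holds and $\osc\nabla F\le R$ on $\cV_+$. If $0<\alpha\le\min\{1/(2L),\,1/(40BR)\}$, then the iterates \eqref{eq:explicit} satisfy, for every policy $\pi$ and every $n\ge1$,
\[
F(\nu^\pi)-F(\nu_n)\le\frac{D(\pi\|\pi_0)+1/10}{\alpha n}.
\]
\end{theorem}

The gradient of the state entropy need not be uniformly bounded. Smoothing the entropy, as in~\cite{hazan}, fixes this at the cost of a logarithm.

\begin{corollary}\label{cor:entropy}
Let $\cS,\cA$ be finite, $F=\langle r,\nu\rangle+\tau H(\nu_S)$ with $\tau>0$, and $R=\osc r+\tau\log(e|\cS|n)$. Run $n$ steps of \eqref{eq:explicit} from the uniform policy, with $\alpha=1/(40BR)$, on the objective
\[
\widetilde F(\nu)=\langle r,\nu\rangle+\tau H\Big(\big(1-\tfrac1n\big)\nu_S+\tfrac1{n|\cS|}\Big).
\]
Then $\max_{\cV}F-F(\nu_n)\le BR\,(40\log|\cA|+5)/n$.
\end{corollary}

\section{Conclusion}
The influence of a single action bounds the share of any $f$-divergence between visitations that their state marginals retain. This gives relative smoothness for arbitrary resets, and it enters both the dual flatness theorem and the analysis of the explicit update. The coefficient is exact for total variation on each finite process and exact for the entropy in the worst case. On a particular process the best entropy constant may be smaller. Unbounded statistics and sampled advantages are not treated here.

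\appendix

\section{Details on the Resetting Process}\label{app:size}
\begin{proof}[Proof of Proposition~\ref{prop:size}]
It suffices to consider $0\le f\le1$. Write $\bar f=\langle f,\nu^\pi_S\rangle$.

(a) Let $\zeta$ be the length of the first life. The measure $\mathbb E_\mu\sum_{t<\zeta}\delta_{s_t}$ is finite and invariant, and we normalize it to obtain $\nu^\pi_S$. The function $V(s)=\mathbb E_s\sum_{t<\zeta}(f(s_t)-\bar f)$ takes values in $[-\ell\bar f,\ell(1-\bar f)]$ and has $\langle V,\mu\rangle=0$. Therefore
\[
\sP V(s,a)=\mathbb E_{s,a}\sum_{1\le t<\zeta}(f(s_t)-\bar f)\in\big[-(\ell-1)\bar f,\ (\ell-1)(1-\bar f)\big].
\]
Averaging over $a$ shows that $V$ solves the Poisson equation. The difference in \eqref{eq:kappa} equals $\sP V(s,a)-\sP V(s,a')$, which is at most $\ell-1$.

(b) The $t_{\rm mix}$-step kernel contracts total variation by $1/2$, so $\sP^\pi$ has an invariant law. The series $V=\sum_{t\ge0}((\sP^\pi)^tf-\bar f)$ converges uniformly, with $\osc V\le\sum_t2^{-\lfloor t/t_{\rm mix}\rfloor}=2t_{\rm mix}$. A constant reset multiplies the difference of two $t$-step laws by $(1-\rho)^t$.

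(c) For a unichain policy, $(c,V)\mapsto c+V-\sP^\pi V$ is an isomorphism from $\mathbb R\times(\mathbb R^{\cS}/\mathbb R\mathbf 1)$ to $\mathbb R^{\cS}$. Its inverse is continuous in $\pi$, hence bounded on the compact set of policies.

(d) Bound $\sP V(s,a)-\sP V(s,a')$ by $\osc V$ times the total variation distance.
\end{proof}

\section{Relative smoothness}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=\nu_S+\nu'_S$ and $\sigma=(\pi+\pi')/2$. Let $p,q,\tilde p,\tilde q$ be the $\xi$-densities of $\nu_S$, $\nu'_S$, $\nu_S-\mu_0$ and $\nu'_S-\mu_0$. As $\cA$ is standard Borel, $\pi$ and $\pi'$ have jointly measurable densities $x(s,a)$ and $x'(s,a)$ with respect to $\sigma$. For numbers $b,b'\ge0$ define the hockey-stick function
\[
j_\lambda(b,b')=\begin{cases}(b-\lambda b')_+,&\lambda\ge1,\\ (\lambda b'-b)_+,&0<\lambda<1.\end{cases}
\]

\emph{A policy chosen by signs.} Fix $\lambda>0$. The signed measure $\nu-\lambda\nu'$ has density $u=px-\lambda qx'$ with respect to $\xi\otimes\sigma$. Let $u_\pm$ be its positive and negative parts, and put
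\[
m_\pm=\sigma(u_\pm),\qquad \pi_\pm=\frac{u_\pm}{m_\pm}\,\sigma,\qquad c_\lambda=\min(m_+,m_-),
\]
with $\pi_\pm=\sigma$ at states where $m_\pm=0$. Note that $m_+-m_-=p-\lambda q$. Let $\hat\pi$ be the policy that equals $\pi_+$ where $p>\lambda q$ and $\pi_-$ elsewhere. In both cases,
\begin{equation}\label{eq:split}
u\,\sigma=m_+\pi_+-m_-\pi_-=(p-\lambda q)\,\hat\pi+c_\lambda(\pi_+-\pi_-).
\end{equation}

\emph{Testing against an advantage.} Let $E\subset\cS$ be measurable, and integrate $A_{\hat\pi}[\mathbf 1_E]$ against \eqref{eq:split}. The first term vanishes because $\hat\pi A_{\hat\pi}=0$, and \eqref{eq:kappa} bounds the second. Thus
\[
\big|\langle A_{\hat\pi}[\mathbf 1_E],\nu-\lambda\nu'\rangle\big|\le\kappa\int c_\lambda\,d\xi .
\]
On the other hand, \eqref{eq:adv} applied to $\nu$ and to $\nu'$ gives
\[
\langle A_{\hat\pi}[\mathbf 1_E],\nu-\lambda\nu'\rangle=\int_E(\tilde p-\lambda\tilde q)\,d\xi+(\lambda-1)\,(\nu^{\hat\pi}_S-\mu_0)(E).
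\]
Choose $E=\{\tilde p>\lambda\tilde q\}$ if $\lambda\ge1$, and $E=\{\tilde p<\lambda\tilde q\}$ otherwise. Since $\nu_S^{\hat\pi}\ge\mu_0$, the two terms on the right then have the same sign. It follows that
\begin{equation}\label{eq:hockey}
\int j_\lambda(\tilde p,\tilde q)\,d\xi\le\kappa\int c_\lambda\,d\xi .
\end{equation}
Moreover, $c_\lambda=m_+-(p-\lambda q)_+=m_--(\lambda q-p)_+$, so for every $\lambda>0$
\begin{equation}\label{eq:c}
c_\lambda=\sigma\big(j_\lambda(px,qx')\big)-j_\lambda(p,q).
\end{equation}

\emph{All $f$-divergences.} Let $J_\lambda$ be the divergence obtained by integrating $j_\lambda$ of the two densities. With the floor $\mu_0=0$, \eqref{eq:hockey} and \eqref{eq:c} give $(1+\kappa)J_\lambda(\nu_S\|\nu_S')\le\kappa J_\lambda(\nu\|\nu')$. Let $I$ have the convex generator $\mathsf f$, with $\mathsf f(1)=0$. Taylor's formula
\[
\mathsf f(t)=\mathsf f'_-(1)(t-1)+\int_{(0,\infty)} j_\lambda(t,1)\,\mathsf f''(d\lambda)
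\]
and Tonelli's theorem give $I=\int J_\lambda\,\mathsf f''(d\lambda)$. Since $\mathsf f''$ is a nonnegative measure, the second inequality in \eqref{eq:main} follows.

\emph{Relative entropy.} Put $\mathsf k(b,b')=b\log(b/b')-b+b'\in[0,\infty]$, with $\mathsf k(0,0)=0$. Direct integration shows that
\begin{equation}\label{eq:k}
\mathsf k(b,b')=\int_0^\infty j_\lambda(b,b')\frac{d\lambda}{\lambda}=\int_0^1\frac{(1-t)(b-b')^2}{tb+(1-t)b'}\,dt .
\end{equation}
At a state with $pq=0$ we have $c_\lambda=0$. At a state with $pq>0$, the number $\mathsf k(p,q)$ is finite and \eqref{eq:c} gives
\[
\int_0^\infty c_\lambda\frac{d\lambda}\lambda=\sigma\big(\mathsf k(px,qx')\big)-\mathsf k(p,q)=p\,\KL\big(\pi(\cdot\mid s)\|\pi'(\cdot\mid s)\big).
\]
Integrating \eqref{eq:hockey} against $d\lambda/\lambda$ therefore yields $\int\mathsf k(\tilde p,\tilde q)\,d\xi\le\kappa D(\pi\|\pi')$. By \eqref{eq:floor}, we have $\tilde p\le\omega p$, $\tilde q\le\omega q$ and $\tilde p-\tilde q=p-q$ almost everywhere. The last expression in \eqref{eq:k} then gives $\mathsf k(p,q)\le\omega\,\mathsf k(\tilde p,\tilde q)$. Since $\int\mathsf k(p,q)\,d\xi=\KL(\nu_S\|\nu'_S)$, the first inequality in \eqref{eq:main} follows.

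\emph{The Hessian bound.} On finite spaces, apply that inequality to the visitations $\nu+tv$ and $\nu$, where $\nu>0$ and $v$ is tangent to $\cV$. The terms of order $t^2$ give $\sum v_S^2/\nu_S\le\kappa\omega\,g_\nu(v,v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take states $0,1,2$, actions $1,2$, $\mu=\delta_0$ and $\rho\equiv1-\gamma$. Under $P$, action $i$ leads from state $0$ to state $i$, and states $1,2$ are absorbing. If $p=\pi(1\mid0)$, then $\nu_S=(1-\gamma,\gamma p,\gamma(1-p))$. For policies that differ only at state $0$, this gives $\KL(\nu_S\|\nu'_S)=\frac\gamma{1-\gamma}D(\pi\|\pi')$. So the best constant is at least $\tau\gamma/(1-\gamma)=\tau(\ell-1)$. It is at most $\tau\kappa\le\tau(\ell-1)$ by Theorem~\ref{thm:main} and Proposition~\ref{prop:size}(a).

(b) Fix $\pi,s,a,a'$ and define a signed measure $v$ by $\langle f,v\rangle=A_\pi[f](s,a)-A_\pi[f](s,a')$ for $f\in\cB$. It annihilates $\cN$, so it is tangent to $\cV$ and is a multiple of a difference of two visitations. From $A_\pi[f]=f-\pi f+A_\pi[\pi f]$ we get $v=\delta_{(s,a)}-\delta_{(s,a')}+v_S\otimes\pi$. Hence $\|v\|_1\le2+\|v_S\|_1$. As $v_S$ has mass zero, the supremum of $\|v_S\|_1$ over $\pi,s,a,a'$ is $2\kappa$. The supremum of $\|v_S\|_1/\|v\|_1$ is thus at least $\kappa/(1+\kappa)$.

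(c) Sufficiency follows from Proposition~\ref{prop:size}(c,d) and Theorem~\ref{thm:main}. If a policy has two recurrent classes, there are $\nu^0,\nu^1\in\cV$ whose state marginals have disjoint supports. Take a strictly positive $\nu^+\in\cV$, and put $v=\nu^1-\nu^0$ and $\nu^\varepsilon=(1-\varepsilon)(\nu^0+\nu^1)/2+\varepsilon\nu^+$. As $\varepsilon\to0$, both $\sum v^2/\nu^\varepsilon$ and $\sum v_S^2/\nu^\varepsilon_S$ tend to $4$. So $g_{\nu^\varepsilon}(v,v)\to0$, while $-\nabla^2F(\nu^\varepsilon)(v,v)\to4\tau$.
\end{proof}

\section{Details on the Dual Charts}\label{app:flat}
\begin{proof}[Proof of Theorem~\ref{thm:flat}]
For every policy $\pi$, the map $N\mapsto\pi N$ is a bounded bijection from $\cN$ to $\cB_S$. It is surjective by the Poisson equation. It is injective because $\pi N=0$ implies $N=A_\pi[N]=0$.

\emph{Uniqueness.} Let $\theta,\theta'$ be normalized, with policies $\pi,\pi'$ and with $N=\theta'-\theta\in\cN$. At every state, $\pi N=-\KL(\pi\|\pi')\le0\le\KL(\pi'\|\pi)=\pi'N$. Hence a measurable state-wise mixture $\hat\pi$ of $\pi$ and $\pi'$ has $\hat\pi N=0$, and so $N=0$.

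\emph{Smoothness and existence.} The map $(r,N)\mapsto\log\pi_{\rm ref}(e^{r+N})$ from $\cB\times\cN$ to $\cB_S$ is smooth. At a zero, its derivative in $N$ is the bijection above for the policy $e^{r+N}\pi_{\rm ref}$. By the implicit function theorem, the set of $r$ for which $\theta[r]$ exists is open, and $\theta[\cdot]$ is smooth on it. This set contains $0$. The derivative $d\theta_r(f)$ lies in $f+\cN$ and has $\pi[r]$-mean zero, so it equals $A_{\pi[r]}[f]$.

Suppose $\theta[tr]$ exists for $0\le t<t^*<\infty$. By \eqref{eq:adv} it is Lipschitz in $t$, so it converges in $\cB$ as $t\to t^*$. The limit is normalized and lies in $t^*r+\cN$, since $\cN$ is closed. Together with openness, this shows that $\theta[tr]$ exists for all $t\ge0$.

\emph{The potentials.} For every $\nu\in\cV$ we have $\psi(r)=\langle r-\theta[r],\nu\rangle$. Combining this with $D(\pi\|\pi[r])=\varphi(\nu^\pi)-\langle\theta[r],\nu^\pi\rangle$ gives \eqref{eq:fenchel}. If $D(\pi\|\pi[r])=0$, then $\pi=\pi[r]$ almost everywhere under $\nu^\pi_S$. In that case $\nu^\pi_S$ is invariant for $\pi[r]$, and $\nu^\pi=\nu[r]$. This proves (a).

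Differentiating with $\nu$ fixed gives $d\psi_r(f)=\langle f-A_{\pi[r]}[f],\nu\rangle=\langle f,\nu[r]\rangle$ and $d^2\psi_r=-\langle d^2\theta_r,\nu\rangle$. Differentiating $\pi_{\rm ref}(e^{\theta[r]})=1$ twice shows that $d^2\theta_r(f,f)+A_{\pi[r]}[f]^2$ has $\pi[r]$-mean zero. Taking $\nu=\nu[r]$ proves (b).

\emph{Finite-dimensional families.} Let $\Psi(w)=\psi(w\cdot T)$, $\pi=\pi[w\cdot T]$ and $\nu=\nu^\pi$. By (b), $\nabla\Psi=\eta$, and $\nabla^2\Psi$ is the second moment matrix under $\nu$ of the policy scores $A_\pi[T_i]$. This is the Kakade metric.

Suppose $v^\top\nabla^2\Psi(w)v=0$. Then $A_\pi[v\cdot T]=0$ almost everywhere under $\nu$. Every $\pi'\in\Pi_+$ has $\KL(\nu^{\pi'}\|\nu)\le(1+\kappa)D(\pi'\|\pi)<\infty$ by Theorem~\ref{thm:main}, so $\nu^{\pi'}\ll\nu$. Then \eqref{eq:adv} gives $\langle v\cdot T,\nu^{\pi'}-\nu\rangle=0$, and minimality forces $v=0$. Hence $\nabla^2\Psi\succ0$, and $w\mapsto\eta$ is a diffeomorphism onto an open set. Finally, \eqref{eq:fenchel} identifies the Legendre transform of $\Psi$ with $\varphi$ and the Bregman divergence with $D$.
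\end{proof}

\section{Details on Variational Planning}\label{app:planning}
Write $F_k=F(\nu_k)$. For a comparator $\pi$, write $D_k=D(\pi\|\pi_k)$. We may assume $D_0<\infty$. Then every $D_k$ is finite, because the increments of the log-policy are bounded.

\subsection{The implicit step}
\begin{proof}[Proof of Corollary~\ref{cor:implicit}]
Since $\theta_{k+1}-\theta_k-\alpha r_k\in\cN$,
\[
D_k-D_{k+1}-D(\pi_{k+1}\|\pi_k)=\langle\theta_{k+1}-\theta_k,\nu^\pi-\nu_{k+1}\rangle=\alpha\langle r_k,\nu^\pi-\nu_{k+1}\rangle .
\]
The two sides of \eqref{eq:smooth} now give $\alpha(F(\nu^\pi)-F_{k+1})\le D_k-D_{k+1}$. The choice $\pi=\pi_k$ shows that $F_k$ is nondecreasing. Summing over $k<n$ proves the claim.
\end{proof}

\subsection{Controlling the normalizers}
Assume the hypotheses of Theorem~\ref{thm:explicit} and put $\beta=1/40$, so that $\alpha R\le\beta/B$. Jensen's inequality gives $z_k\ge0$. Define
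\[
G_k=\sum_{t\ge0}\big(1-\tfrac1B\big)^t(\sP^{\pi_k})^t,\qquad W_k=G_kz_k,\qquad y_k=\tfrac1B\sP^{\pi_k}W_k,\qquad e_k=\langle z_k,\nu_k\rangle .
\]
Then $G_k1=B$, $0\le z_k\le W_k$, and
\begin{equation}\label{eq:z}
z_k=W_k-\sP^{\pi_k}W_k+y_k,\qquad \langle y_k,\nu_k\rangle=e_k .
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
$W_k\le\beta$ for all $k$.
\end{lemma}
\begin{proof}
We have $W_0=0$. Assume $W_k\le\beta$, so that $0\le y_k\le\beta/B$.

\emph{The increment is small.} Put $c=\langle\alpha r_k+y_k,\nu_k\rangle$. Let $V'$ solve the Poisson equation of $\pi_k$ for $\alpha\pi_kr_k+y_k$, with $\osc V'\le2\beta$. By \eqref{eq:z}, $V=W_k+V'$ solves it for $\alpha\pi_kr_k+z_k$. With $U=\sup V-V$ we obtain
\begin{equation}\label{eq:h}
h_k=\alpha r_k+z_k-c+U-\sP U,\qquad 0\le U\le3\beta,\qquad \alpha r_k+z_k-c\ge-2\beta/B .
\end{equation}
At a fixed state, $h_k$ thus varies over actions by at most $4\beta=1/10$.

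\emph{The normalizer is bounded by a variance.} At each state let $v=\Var_{\pi_{k+1}}(h_k)$ and $\Lambda(t)=\log\pi_k(e^{th_k})$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(t)$ is the variance of $h_k$ under the law proportional to $e^{th_k}\pi_k$. For $t\in[0,1]$, this law has density at most $e^{1/10}\le10/9$ with respect to $\pi_{k+1}$. Hence $\Lambda''\le\frac{10}9v$ on $[0,1]$, and
\begin{equation}\label{eq:var}
z_{k+1}=\Lambda(1)\le\tfrac59v,\qquad \pi_{k+1}h_k=\Lambda'(1)\le\tfrac{10}9v .
\end{equation}

\emph{The variance telescopes.} Write $Q=\sP^{\pi_{k+1}}$. Averaging \eqref{eq:h} under $\pi_{k+1}$ gives $U-QU\le2\beta/B+\frac{10}9v$. By Jensen's inequality and $(QU)^2\ge U^2+2U(QU-U)$,
\[
\Var_{\pi_{k+1}}(\sP U)\le Q(U^2)-(QU)^2\le Q(U^2)-U^2+6\beta\Big(\frac{2\beta}B+\frac{10}9v\Big).
\]
Also $\Var_{\pi_{k+1}}(\alpha r_k)\le(\alpha R)^2/4\le\beta^2/(4B)$. By \eqref{eq:h}, $v$ is at most twice the sum of these two variances. As $12\beta\cdot\frac{10}9=\frac13$, we get
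\[
\tfrac23v\le\frac{49\beta^2}{2B}+2\big(Q(U^2)-U^2\big).
\]
Finally, $G_{k+1}(Q(U^2)-U^2)=-U^2+\frac1BG_{k+1}Q(U^2)\le9\beta^2$. Together with \eqref{eq:var} this yields
\[
W_{k+1}\le\tfrac59\cdot\tfrac32\big(\tfrac{49}2+18\big)\beta^2<36\beta^2<\beta .\qedhere
\]
\end{proof}

\begin{lemma}[Change of visitation]\label{lem:change}
Every policy $\pi'$ satisfies $\langle z_k,\nu^{\pi'}\rangle\le\frac3{10}D(\pi'\|\pi_k)+\frac32e_k$.
\end{lemma}
\begin{proof}
Write $\nu'=\nu^{\pi'}$ and $D'=D(\pi'\|\pi_k)$. We twice use the Gibbs inequality $\langle f,m'\rangle\le\KL(m'\|m)+\log\langle e^f,m\rangle$, valid for probability measures $m,m'$ and bounded $f$.

Let $Y=\log(1+8W_k)$. At each state, the Gibbs and Jensen inequalities give
\[
\sP^{\pi'}Y\le\KL(\pi'\|\pi_k)+\log(1+8\sP^{\pi_k}W_k).
\]
By concavity of the logarithm, \eqref{eq:z} and $0\le8W_k\le1/5$,
\[
\log(1+8\sP^{\pi_k}W_k)-Y\le\frac{8(y_k-z_k)}{1+8W_k}\le8y_k-\tfrac{20}3z_k .
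\]
Integrate against $\nu'_S$, which is invariant for $\sP^{\pi'}$. This gives $\langle z_k,\nu'\rangle\le\frac65\big(D'/8+\langle y_k,\nu'\rangle\big)$.

Next, $0\le8By_k\le1/5$, and $e^t-1\le\frac54t$ on $[0,1/5]$. Theorem~\ref{thm:main} and $\kappa\le B$ give
\[
8B\langle y_k,\nu'\rangle\le\KL(\nu'_S\|\nu_{k,S})+\log\langle e^{8By_k},\nu_k\rangle\le BD'+10Be_k .
\]
Substituting this into the previous bound proves the lemma.
\end{proof}

\subsection{Convergence of the explicit step}
\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By \eqref{eq:explicit} and \eqref{eq:adv}, every comparator $\pi$ satisfies
\begin{equation}\label{eq:step}
D_k-D_{k+1}=\langle h_k-z_{k+1},\nu^\pi\rangle=\alpha\langle r_k,\nu^\pi-\nu_k\rangle+\langle z_k-z_{k+1},\nu^\pi\rangle-e_k .
\end{equation}

\emph{A monotone potential.} Take $\pi=\pi_{k+1}$ in \eqref{eq:step} and apply Lemma~\ref{lem:change}:
\[
\alpha\langle r_k,\nu_{k+1}-\nu_k\rangle\ge\tfrac7{10}D(\pi_{k+1}\|\pi_k)+e_{k+1}-\tfrac12e_k .
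\]
Since $\alpha L\le1/2$, \eqref{eq:smooth} gives $\alpha(F_{k+1}-F_k)\ge e_{k+1}-e_k/2$. So $\Phi_k=\alpha F_k-e_k/2$ satisfies $\Phi_{k+1}-\Phi_k\ge e_{k+1}/2\ge0$. Using $e_0=0$ and concavity,
\[
\sum_{k\le n}e_k\le2(\Phi_n-\Phi_0)\le2\alpha(F_n-F_0)\le2\alpha\langle r_0,\nu_n-\nu_0\rangle\le2\alpha R\le2\beta .
\]

\emph{Summation.} Sum \eqref{eq:step} over $k<n$ for a fixed comparator. The normalizers telescope, and $z_n\le\beta$ by Lemma~\ref{lem:stable}. With concavity this gives
\[
\sum_{k<n}\alpha\big(F(\nu^\pi)-F_k\big)\le D_0+\beta+\sum_{k<n}e_k .
\]
Since $\Phi_k\le\Phi_n\le\alpha F_n$ for $k<n$, we conclude that
\[
n\alpha\big(F(\nu^\pi)-F_n\big)\le\sum_{k<n}\big(\alpha F(\nu^\pi)-\Phi_k\big)\le D_0+\beta+\tfrac32\sum_{k<n}e_k\le D_0+4\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Take $\pi_{\rm ref}$ uniform. Mixing two laws with the same uniform law does not increase their KL divergence. So $\widetilde F$ satisfies \eqref{eq:smooth} with $L=\tau B\le BR$, by Theorem~\ref{thm:main}. The mixed law has entries in $[1/(n|\cS|),1]$, so $\osc\nabla\widetilde F\le R$. Theorem~\ref{thm:explicit} now bounds the gap for $\widetilde F$ by $BR(40\log|\cA|+4)/n$.

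The entropy of a mixture lies between the average of the entropies and that average plus the entropy of the weights. Here the weights have entropy at most $\frac1n\log(en)$. Therefore $F\le\widetilde F\le F+\frac\tau n\log(e|\cS|n)\le F+R/n$, and the claim follows because $B\ge1$.
\end{proof}

\end{document}
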